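\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\IA}{\mathrm{IA}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vxi}{\boldsymbol{\xi}}

\begin{document}

\title{Fast Universalization of Nonlinear Trading Strategies,\\
with Conditionally Sharp Smoothness Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

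\begin{abstract}
Akcoglu, Drineas and Kao universalized moving average, support and resistance,
and indicator aggregation strategies, but obtained polynomial running time only
for strategies that are affine in their parameters. We treat the nonlinear case.
For memory $k$ and horizon $n$, call a universalization \emph{fast} if it runs in
polynomial time and has regret $\mathrm{poly}(k)\,n^{1-\delta}$ for some
$\delta>0$. We assume bounded daily returns and normalize prices by their $k$-day
maximum. Support and resistance strategies have a fast universalization on all
such markets when the allocation function has Gevrey order below $2$. Moving
average strategies have one when the allocation function has Gevrey order below
$1$ and stays strictly between $0$ and $1$, provided the price never moves by more
than a fixed factor within $k$ days. If the price stays in a fixed band, the Gevrey
condition can be relaxed to two continuous derivatives, and we earn a $k^{-O(1)}$
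fraction of the best wealth whatever the horizon. Assuming that learning parity
with noise in dimension $N$ takes time $2^{N^{1-o(1)}}$, neither of the orders $2$
and $1$ can be raised, and indicator aggregation has no fast universalization.
Under the same assumption, a moving average rule that is fast on past prices can
be intractable on outside indicators. The difference arises because a price
history that is hard to read is itself a source of profit.
\end{abstract}

\section{Introduction}

A technical trader turns the recent prices of a stock into a position by a rule
with many adjustable weights, and finds out only afterwards which weights were
best. A \emph{universalization} of the rule is an online algorithm that does almost
as well as those weights. Cover \cite{Cover} constructed one for constantly
rebalanced portfolios, and Kalai and Vempala \cite{KV} implemented it in
polynomial time. Akcoglu, Drineas and Kao \cite{ADK} extended both results to
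parameterized strategies, but the two extensions differ greatly in reach. Strategies
with suitably bounded derivatives are universalized in time exponential in the
number of parameters. Polynomial time is obtained by log-concave sampling, for
strategies that are affine in their parameters. This leaves out their indicator
aggregation strategy $\IA[k]$, and the nonlinear allocation functions of their
moving average strategy $\MA[k]$ and their support and resistance strategy
$\SR[k]$.

Consider the rule that puts a fraction $\mathcal N(100z)$ of its wealth in a long
position, where $\mathcal N$ is the normal distribution function and $z$ is the
gap between two weighted averages of the last $k$ prices. Its return need not be
log-concave in the weights. The rule is a neuron with $\ell_1$-bounded weights and
$\ell_\infty$-bounded inputs, and on arbitrary inputs such a neuron detects noisy
parities. Its inputs, however, are prices at which we too could have traded. To
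display many bits within a bounded range, the price has to go up and down many
times, and a trader who buys low and sells high profits from this. We show that the
profit pays for following the rule during exactly those periods when the price
history is too complicated to learn from.

This paper locates, in the Gevrey scale of smoothness, the point at which these
strategies stop having fast universalizations. The model is set out in
Section~\ref{sec:strategies}; in particular, daily returns are bounded and prices
are divided by their $k$-day maximum. Section~\ref{sec:fast} gives deterministic
polynomial-time algorithms with the following guarantees.
\begin{itemize}
\item For $\SR[k]$ with an allocation function of Gevrey order below $2$, the regret
is $O(n^{1-\delta})$, uniformly in $k$ (Theorem~\ref{thm:sr}).
\item For $\MA[k]$ with a $C^2$ allocation function taking values in $(0,1)$, the
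regret is $o(n)$, uniformly in $k$, plus $\varepsilon$ for each move of the price
by more than a factor $R$ within $k$ days. Here $\varepsilon$ and $R$ are constants of
our choice. The term $o(n)$ becomes $O(n^{1-\delta})$ for Gevrey order below $1$,
which covers the example above (Theorem~\ref{thm:ma}, Corollary~\ref{cor:ma}).
\item For the same $C^2$ functions, if the price stays in a fixed band then the
regret is $O(\log k)$, independently of $n$ (Theorem~\ref{thm:band}).
\end{itemize}
Section~\ref{sec:limits} assumes that learning parity with noise (LPN) is nearly
exponentially hard. It shows that the first result fails for every order above $2$
and the polynomial rate in the second for every order above $1$, even if large
moves never occur. It also rules out fast universalization of $\IA[k]$, of $\MA[k]$
with the sharpening ramp proposed in \cite{ADK}, and of the example above when its
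inputs are outside indicators. The two critical orders themselves are left open;
Section~\ref{sec:further} discusses this and other questions.

Faster algorithms for constantly rebalanced portfolios \cite{ZAK,JOG} and bounds
against drifting portfolios \cite{ZWZJ} concern log-returns that are concave in the
parameters. Cover's theorem has been extended to large nonlinear classes
\cite{CSW,ACLP}, without polynomial-time guarantees. The closest algorithmic work
is that of Shalev-Shwartz, Shamir and Sridharan \cite{SSS} and Goel, Kanade, Klivans
and Thaler \cite{GKKT}, who learn neurons on Euclidean balls by polynomial
approximation and kernels. Applied directly to our rules, that method pays
$k^{\Theta(D)}$ for an approximation of degree $D$, so it gives no fast
universalization of a non-polynomial rule. We use it as one ingredient. The idea
that oscillation can be turned into wealth comes from stochastic portfolio theory
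\cite{Fernholz} and from Vovk's pathwise bounds on variation \cite{Vovk}. To our
knowledge, its use to get around a computational barrier is new. Other borrowed
tools are credited where they appear.

\section{Investment Strategies}
\label{sec:strategies}

Apart from the stated conventions on prices, the definitions in this section are
from \cite{ADK}. For $k\ge2$, let $\W_k$ be the set of probability vectors in $\R^k$.

\subsection{Trading Strategies}

A stock has price $p_t>0$ at the start of day $t$ and return $r_t=p_{t+1}/p_t-1$
during that day. We put $p_t=p_0$ for $t<0$. Fix a margin requirement
$\alpha\in(0,1]$ and a number $\rho<\alpha$. \emph{Throughout, $|r_t|\le\rho$.}
Investing a fraction $g$ long and $1-g$ short multiplies wealth by $1+qr_t$, where
\[
q=g-(1-g)/\alpha\in J=[-1/\alpha,1]
\]
is the \emph{position}. The factor $1+qr_t$ lies in $[\kappa,2]$, with
$\kappa=1-\rho/\alpha$. The same affine map turns an allocation function into a
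\emph{position function}, which we always call $f$.

Prices are normalized to $(0,1]$ by the maximum of the current window:
\[
v_{tj}=\frac{p_{t-j}}{\max_{0\le l\le k}p_{t-l}}\quad(0\le j\le k),
\qquad \vv_t=(v_{t1},\dots,v_{tk}).
\]

\paragraph{$\MA[k]$: Moving Average Cross-over.}
The allocation function is $g:[-1,1]\to[0,1]$. The parameters
$\vw_F,\vw_S\in\W_k$ enter through $\vu=\vw_F-\vw_S$, and the fraction invested long
is $g(\vu\cdot\vv_t)$. Note that $\|\vu\|_1\le2$. The \emph{sharpening ramp}
$g_{(t)}$ of \cite{ADK} depends on the day; it is $0$ below $-1/t$, is $1$ above
$1/t$, and is linear in between.

\paragraph{$\SR[k]$: Support and Resistance Breakout.}
Let $\overline v_{tj}$ and $\underline v_{tj}$ be the maximum and minimum of
$v_{t1},\dots,v_{tj}$. The allocation function is $h:[-1,1]^2\to[0,1]$, the parameter
is $\vw\in\W_k$, and the fraction invested long is
$h(v_{t0}-\vw\cdot\overline\vv_t,\ v_{t0}-\vw\cdot\underline\vv_t)$.

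\medskip
For $s\ge0$, a function has \emph{Gevrey order $s$}, or belongs to $\G^s$, if for some
$C$ and all $j$ its partial derivatives of order $j$ are bounded by
$C^{j+1}(j!)^s$. The normal distribution function is in $\G^{1/2}$. The class $\G^1$
consists of the analytic functions, such as the logistic function. For $s>1$ the
class contains smooth transitions that are exactly $0$ on one side and $1$ on the
other. An allocation function is \emph{interior} if its values lie in $(0,1)$.

\subsection{Portfolio Strategies}

\paragraph{$\IA[k]$: Indicator Aggregation.}
Before day $t$, each stock $i$ is given a vector $\vv_{ti}\in(0,1]^k$ of indicators,
scaled so that every indicator equals $1$ for some stock. With parameter
$\vw\in\W_k$, wealth is divided in proportion to the numbers $\vw\cdot\vv_{ti}$. The
indicators need not be related to prices. Similarly, by \emph{$\MA[k]$ on outside
indicators} we mean the rule $g(\vu\cdot\vv_t)$ with arbitrary vectors
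$\vv_t\in(0,1]^k$.

\section{Fast Universalization}
\label{sec:fast}

\subsection{Fast Universalization Defined}

Let $\Ret_n$ denote the factor by which wealth grows over days $0,\dots,n-1$. The
\emph{regret} of an online algorithm $U$ against a strategy $S$ is
$\max_\vw\log\Ret_n(S(\vw))-\log\Ret_n(U)$. We call $U$ a \emph{fast universalization}
of $S$ on a class of markets if there are constants $C,\delta>0$ such that, given $k$
and $n$, it runs in time polynomial in $k$ and $n$, and on each market in the class
has regret at most $Ck^Cn^{1-\delta}$ with probability at least $2/3$. Some rate has to
be required, since otherwise $U$ could wait until $n$ is huge compared with $k$ and
then search exhaustively.

For $R>1$, an \emph{$R$-move} is a time interval $[a,b]\subseteq[0,n]$ with
$p_b/p_a\notin[1/R,R]$. It is an \emph{$R$-shock} if $b-a\le k$. Let $M_n(R)$ and
$\Gamma_n(R)$ be the largest numbers of $R$-moves and of $R$-shocks, respectively,
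with disjoint interiors. A market is \emph{$R$-shock-free} if $\Gamma_n(R)=0$. Such a
market may still grow or decline exponentially.

Constants may depend on $\alpha$, $\rho$, $R$, $\varepsilon$ and the allocation
function, but never on $k$, $n$ or the market. During the first $n$ days all lags
$j\ge n$ read the same price, so in this section we may assume $k\le n$. We may also
assume that $n$ is large, and we put
\[
m=\left\lfloor\frac{\log n}{60\log\log n}\right\rfloor,
\qquad\text{so that}\qquad
m^m=n^{1/60+o(1)},\quad(\log n)^m=n^{1/60+o(1)}.
\]

\begin{remark}
We describe the algorithms in exact arithmetic. The analysis adds up one-step
inequalities that are stable under small errors, and all stored numbers are at most
exponential in $n$. Polynomially many bits of precision therefore suffice.
\end{remark}

\subsection{General Techniques}

A \emph{forecaster} outputs a real number $y_t$ before day $t$ and afterwards receives
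a \emph{feedback} $\ell_t$ with $|\ell_t|\le|r_t|/\kappa$. Every guarantee below holds
for all such feedback sequences. We may therefore add several forecasters and give
them a common feedback, as in \cite{Cutkosky}. The following form of a reduction from
\cite{CO} turns a forecaster into a trader.

\begin{lemma}
\label{lem:clip}
Trade the point $q_t\in J$ nearest to $y_t$. Let $\ell_t=0$ if $(y_t-q_t)r_t>0$, and
let $\ell_t=r_t/(1+q_tr_t)$ otherwise. Then for all $a\in J$,
\[
\log(1+ar_t)-\log(1+q_tr_t)\le(a-y_t)\ell_t.
\]
\end{lemma}
\begin{proof}
By concavity the left side is at most $(a-q_t)r_t/(1+q_tr_t)$. If $(y_t-q_t)r_t>0$,
then $q_t$ is the endpoint of $J$ in the direction of $r_t$, and this bound is at most
$0$. Otherwise the bound equals $(a-y_t)\ell_t+(y_t-q_t)\ell_t\le(a-y_t)\ell_t$.
\end{proof}

The next lemma is the online version of the kernel method of \cite{SSS,GKKT}. Write
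$|\cdot|$ for the Euclidean norm. For $\Lambda\ge1$, a polynomial $F$ has \emph{type}
$(D,\Lambda,W)$ if it is a linear combination, with coefficients of total absolute
value at most $W$, of products of at most $D$ linear forms of norm at most $\Lambda$.

\begin{lemma}
\label{lem:kernel}
Suppose that on some of the days a vector $\Phi_t$ with $|\Phi_t|\le\Lambda$ is
announced in advance. There is a forecaster, polynomial in $n$, $D$ and the dimension,
that outputs $0$ on the other days and satisfies, for every $W$ and every $F$ of type
$(D,\Lambda,W)$,
\[
\sum_{t\ \mathrm{announced}}(F(\Phi_t)-y_t)\ell_t
\le\tfrac12\sqrt n\,\big(W^2\Lambda^{4D}+(D+1)\kappa^{-2}\big).
\]
\end{lemma}
\begin{proof}
Let $\Psi_t=\bigoplus_{i=0}^D(\Phi_t/\Lambda)^{\otimes i}$ on announced days and
$\Psi_t=0$ otherwise. Then $|\Psi_t|^2\le D+1$, and on announced days
$F(\Phi_t)=\Theta\cdot\Psi_t$ for a fixed $\Theta$ with $|\Theta|\le W\Lambda^{2D}$.
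Output $y_t=\Theta_t\cdot\Psi_t$, where $\Theta_t=n^{-1/2}\sum_{t'<t}\ell_{t'}\Psi_{t'}$.
This needs only the inner products $\Phi_{t'}\cdot\Phi_t$. Now sum the identity
\[
2n^{-1/2}\ell_t\,(\Theta-\Theta_t)\cdot\Psi_t
=|\Theta-\Theta_t|^2-|\Theta-\Theta_{t+1}|^2+\ell_t^2|\Psi_t|^2/n.\qedhere
\]
\end{proof}

The vectors $\Phi_t$ will come from the Haar transform. Let $L=\lceil\log_2k\rceil$.

\begin{lemma}
\label{lem:haar}
There are efficiently computable linear maps $\phi,\psi:\R^k\to\R^{2^L}$ with
$\vu\cdot\va=\psi(\vu)\cdot\phi(\va)$ and $|\psi(\vu)|\le\|\vu\|_1\sqrt{L+1}$ such that
(1) if $a_{j+1}\ne a_j$ for at most $K$ indices $j$, then
$|\phi(\va)|\le\|\va\|_\infty\sqrt{1+KL}$; and (2) if $\va\in[-1,1]^k$ is monotone, then
$|\phi(\va)|\le\sqrt{L+1}$.
\end{lemma}
\begin{proof}
Extend $\va$ to length $2^L$ by repeating its last entry. Let $\phi(\va)$ list the mean
of $\va$ and, for each dyadic interval of length at least $2$, half the difference
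between the means on its two halves. Each $a_j$ is a signed sum of $L+1$ of these
numbers, which defines $\psi$ on the unit vectors. Every coefficient is at most
$\|\va\|_\infty$ in absolute value. A change of value lies inside $L$ dyadic intervals,
which gives (1). For monotone $\va$, the absolute values of the coefficients at any one
level sum to at most $1$, which gives (2).
\end{proof}

\subsection{Application to Support and Resistance}

\begin{theorem}
\label{thm:sr}
There is a deterministic polynomial-time algorithm with the following property. For
every $s\in[0,2)$ and every allocation function $h\in\G^s$, its regret against $\SR[k]$
is $O(n^{1-(2-s)/61})$ on every market.
\end{theorem}

The proof compares $m$ quantiles of the weights with $m$-step roundings of the price
history. Comparisons of this kind are also studied in communication complexity
\cite{GMRSW}. A polynomial of degree $O(m)$ can in this way locate the argument of $h$
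to within $O(1/m)$, and a Taylor expansion does the rest.

\begin{proof}
Put $a_{tj}=v_{t0}-\overline v_{tj}$ and $a'_{tj}=v_{t0}-\underline v_{tj}$. The vectors
$\va_t,\va'_t\in[-1,1]^k$ are monotone, and the position of the strategy is
$f(\vw\cdot\va_t,\vw\cdot\va'_t)$. For each integer $l\in[-m,m]$, let $\mathbf o_{tl}$ be
the $0/1$ vector marking the indices $j$ with $\lfloor ma_{tj}\rfloor=l$. It changes value
at most twice. Define $\mathbf o'_{tl}$ from $\va'_t$ in the same way. Let $\Phi_t$ be the
concatenation of the number $1$ and the images under $\phi$ of $\va_t$, $\va'_t$ and all
$\mathbf o_{tl},\mathbf o'_{tl}$. By Lemma~\ref{lem:haar}, $|\Phi_t|\le\Lambda$ for a suitable
$\Lambda=\Theta(\log n)$. The algorithm runs Lemma~\ref{lem:kernel} with $D=3m$ and trades
as in Lemma~\ref{lem:clip}.

Fix $\vw$. For $0<\theta\le1$ let $j(\theta)$ be the least $j$ with
$w_1+\dots+w_j\ge\theta$. Then $\vw\cdot\va_t=\int_0^1a_{t,j(\theta)}\,d\theta$, and the
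integrand is monotone with variation at most $2$. Hence the sequence
$\tau_i=\lfloor ma_{t,j(i/m)}\rfloor$, $1\le i\le m$, satisfies
\[
|\vw\cdot\va_t-c_\tau|\le3/m,\qquad\text{where }c_\tau=m^{-2}\textstyle\sum_i\tau_i\in[-1,1].
\]
The sequence is monotone, so it has at most $\binom{3m}{m}\le8^m$ possible values. The
indicator that it takes a given value $\tau$ is the product, over $i$, of entry $j(i/m)$ of
$\mathbf o_{t\tau_i}$. This is a product of $m$ linear forms in $\Phi_t$, each of norm at most
$\sqrt{L+1}$. The same holds for the sequence $\tau'$ obtained from $\va'_t$.

Let $F(\Phi_t)$ be the sum, over all pairs $(\tau,\tau')$, of the two indicators times the
Taylor polynomial of $f$ of degree $m-1$ at $(c_\tau,c_{\tau'})$, evaluated at
$(\vw\cdot\va_t,\vw\cdot\va'_t)$. The differences $\vw\cdot\va_t-c_\tau$ and
$\vw\cdot\va'_t-c_{\tau'}$ are linear forms of norm at most $\sqrt{L+2}$. So $F$ has type
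$(3m,\Lambda,W)$ with
\[
W\le64^m\sum_{j<m}C^{j+1}2^j(j!)^{s-1}\le n^{1/60+o(1)}.
\]
Since $\Lambda^{12m}=n^{1/5+o(1)}$, the bound of Lemma~\ref{lem:kernel} is $O(n^{3/4})$. On
each day exactly one pair $(\tau,\tau')$ contributes, so $F(\Phi_t)$ differs from the
position of the strategy by at most
\[
C^{m+1}(m!)^{s-1}(6/m)^m=n^{-(2-s)/60+o(1)}.
\]
Lemma~\ref{lem:clip} now gives the theorem.
\end{proof}

\subsection{Application to Moving Averages}

The vector $\vv_t$ is not monotone, and it can carry $k$ independent bits. Let $E_m(g)$ be
the error of the best uniform approximation to $g$ on $[-1,1]$ by polynomials of degree
at most $m$.

\begin{theorem}
\label{thm:ma}
Let $g\in C^2[-1,1]$ be interior, and let $R>1$ and $\varepsilon>0$. There is a
deterministic polynomial-time algorithm whose regret against $\MA[k]$ on every market is
at most
\[
O\big(n^{3/4}+nE_m(g)\big)+\varepsilon\,\Gamma_n(R).
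\]
\end{theorem}

\begin{corollary}
\label{cor:ma}
On $R$-shock-free markets this regret is $o(n)$, uniformly in $k$. It is
$O(n^{1-c/\log\log n})$ for some $c>0$ if $g\in\G^1$. If $g\in\G^s$ with $s<1$, it is
$O(n^{1-(1-s)/61})$, so the algorithm is a fast universalization.
\end{corollary}
\begin{proof}
We have $E_m(g)\to0$ by the Weierstrass theorem, and $E_m(g)=O(e^{-c'm})$ for analytic $g$
by Bernstein's theorem \cite[Chapter 8]{Trefethen}. For $s<1$, Taylor's theorem at $0$ gives
$E_m(g)\le C^{m+2}((m+1)!)^{s-1}=n^{-(1-s)/60+o(1)}$.
\end{proof}

\begin{theorem}
\label{thm:band}
For the same $g$, $R$ and $\varepsilon$, there is a deterministic polynomial-time algorithm
$U$ whose regret against $\MA[k]$ on every market is at most
$C\log k+\varepsilon M_n(R)$. In particular, if $\max_tp_t\le R\min_tp_t$, then
$\Ret_n(U)\ge k^{-C}\max_{\vw_F,\vw_S}\Ret_n(\MA(\vw_F,\vw_S))$, with $C$ independent of $n$.
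\end{theorem}

The proofs need three lemmas about a single \emph{stretch} $[t_0,t_1]$ of time, where
$-k\le t_0<t_1\le n$. Its days are $t_0\le t<t_1$, and those with $t\ge t_0+k$ are
\emph{inner}. Sums run over the days of the stretch. Negative days have zero return and
zero feedback.

Let $X_t=\log(p_t/p_{t_0})$. For $\omega>0$, the \emph{$\omega$-sampled path} starts at $0$
at time $t_0$. At time $t$ it jumps to $X_t$ if $X_t$ is more than $\omega$ away from its
previous value, and otherwise it stays put. It is always within $\omega$ of $X$.
Let $I=\lceil\log_2n\rceil$. For $0\le i\le I$, let $X^{(i)}$ be the $2^{-i}$-sampled path
and $S_i$ the sum of the squares of its jumps. Each jump exceeds $2^{-i}$, so $X^{(i)}$ has
at most $4^iS_i$ jumps and total variation at most $2^iS_i$. Put $S_{-1}=0$. The
\emph{activity} of the stretch is
\[
A=\sum_tr_t^2+\sum_{i=0}^I\frac{S_i}{(i+1)^2}.
\]
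Finally, let $B=2\log R$, let $\bar X$ be the $B$-sampled path, and let $\nu$ be the number
of its jumps.

The first lemma finds a side position that earns a fixed multiple of the activity,
whatever main position it is added to.

\begin{lemma}
\label{lem:harvest}
There are constants $c_1,C_2>0$ and numbers $b_t\in[-1,1]$, efficiently computable before
day $t$, such that for every sequence $a_t\in J$,
\[
\sum_t\frac{b_tr_t}{1+a_tr_t}\ge c_1A-C_2(1+\nu).
\]
\end{lemma}
\begin{proof}
For $\lambda>0$ and $|r|\le\rho$, consider
\[
\frac1{r^2}\left(\frac{(1+r)^\lambda-1}{\lambda}-\frac r{1-r/\alpha}\right),
\]
extended continuously by $(\lambda-1)/2-1/\alpha$ at $r=0$. It is nondecreasing in
$\lambda$, and for each $r$ it is positive once $\lambda$ is large. By compactness we can fix
$\lambda\ge1$ for which it is at least some $c_0>0$ on all of $[-\rho,\rho]$.

Put $\beta_t=\exp(\lambda(X_t-\bar X_t-B))\in[e^{-2\lambda B},1]$. Since $r/(1+ar)$ is
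nonincreasing in $a$, and $a_t\ge-1/\alpha$,
\[
\frac{-\beta_tr_t}{1+a_tr_t}\ge c_0\beta_tr_t^2-\frac{\beta_t(1+r_t)^\lambda-\beta_t}{\lambda}.
\]
We have $\beta_t(1+r_t)^\lambda=\beta_{t+1}$ unless $\bar X$ jumps at time $t+1$, and both
sides are bounded. The last term therefore telescopes, and
\begin{equation}
\label{eq:fine}
\sum_t\frac{-\beta_tr_t}{1+a_tr_t}\ge c_0e^{-2\lambda B}\sum_tr_t^2-O(1+\nu).
\end{equation}

Next let $Y$ be any sampled path and $S$ the sum of its squared jumps. Applying
$2x(x'-x)=x'^2-x^2-(x'-x)^2$ between consecutive jump times, and once more up to $t_1$,
gives
\[
2\sum_tY_t(X_{t+1}-X_t)=X_{t_1}^2-S-(X_{t_1}-Y_{t_1})^2.
\]
Subtract this identity for $X^{(i)}$ from the one for $\bar X$. The jumps of $\bar X$ are
bounded, $|\bar X_t-X_t^{(i)}|\le B+1$, and $r_t/(1+a_tr_t)=X_{t+1}-X_t+O(r_t^2)$. Hence,
with constants independent of $i$,
\begin{equation}
\label{eq:coarse}
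\sum_t\frac{(\bar X_t-X^{(i)}_t)\,r_t}{1+a_tr_t}
\ge\frac{S_i}2-O(1+\nu)-O\Big(\sum_tr_t^2\Big).
\end{equation}
Take $b_t=-\frac12\beta_t+\vartheta\sum_i(i+1)^{-2}(\bar X_t-X_t^{(i)})$. For a small enough
constant $\vartheta>0$ we have $|b_t|\le1$, and the last terms of (\ref{eq:coarse}) use up at
most half of the gain from (\ref{eq:fine}).
\end{proof}

The second lemma shows that a rule with small derivatives can be followed at a cost that
is a small multiple of the activity. On inner days define
\[
v^{(i)}_{tj}=\exp\Big(X^{(i)}_{t-j}-\max_{0\le l\le k}X^{(i)}_{t-l}\Big),\qquad
\vv^{(-1)}_t=0,\qquad\vd^{(i)}_t=\vv^{(i)}_t-\vv^{(i-1)}_t.
\]
The exponential is $1$-Lipschitz on $(-\infty,0]$, so for $0\le i\le I$,
\begin{equation}
\label{eq:close}
\|\vv_t^{(i)}-\vv_t\|_\infty\le2\cdot2^{-i},\qquad\|\vd^{(i)}_t\|_\infty\le6\cdot2^{-i}.
\end{equation}
From day $t$ to day $t+1$, the maximum in the definition changes by at most
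$|X^{(i)}_{t+1}-X^{(i)}_t|+|X^{(i)}_{t-k+1}-X^{(i)}_{t-k}|$. Writing $\mathrm{TV}$ for total
variation over the inner days, we get
\begin{equation}
\label{eq:tv}
\mathrm{TV}\big(v^{(i)}_{\cdot j}\big)\le3\cdot2^iS_i\qquad\text{for every lag }j.
\end{equation}
This is where we use that the inputs of the rule are past prices. Below,
$\chi_t\in\{0,1\}$ is a \emph{switch} that is announced before day $t$ and can be $1$ only
on inner days. Terms multiplied by $\chi_t$ are read as $0$ on the other days.

\begin{lemma}
\label{lem:track}
Numbers $T_{tj}\in[-12,12]$, $1\le j\le k$, can be computed efficiently before each inner
day so that the following holds. If $F\in C^2[-1,1]$, $F(0)=0$ and $|F'|,|F''|\le\tau$, then
for all $\vu=\vw_F-\vw_S$,
\[
\sum_t\chi_t\Big(F(\vu\cdot\vv_t^{(I)})-\tau\sum_j|u_j|T_{tj}\Big)\ell_t\le C_3\,\tau\,(1+A),
\]
where $C_3$ depends only on $\kappa$.
\end{lemma}
\begin{proof}
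We expand $F$ across scales, as is done for controlled rough paths \cite{Gubinelli}, and
follow each coefficient by Zinkevich's gradient method \cite{Zinkevich}. Assume $\tau>0$.
Let $z_t^{(i)}=\vu\cdot\vv_t^{(i)}\in[-1,1]$ and
\[
e_t^{(i)}=\frac1\tau\int_0^1F'\big((1-\theta)z_t^{(i-1)}+\theta z_t^{(i)}\big)\,d\theta\in[-1,1].
\]
Telescoping gives the exact formula
\begin{equation}
\label{eq:para}
F(z_t^{(I)})=\tau\sum_{j=1}^ku_j\sum_{i=0}^Ie_t^{(i)}d^{(i)}_{tj}.
\end{equation}
By (\ref{eq:tv}) and $|F''|\le\tau$, we have $\mathrm{TV}(e^{(i)})\le3\cdot2^i(S_i+S_{i-1})$.

Fix $i$ and $j$, and put $\mu=2^{3i/2}$ and $G_t=\chi_t\ell_td^{(i)}_{tj}$. Start with
$\zeta_t=0$ on the first inner day, and let $\zeta_{t+1}$ be the point of $[-1,1]$ nearest to
$\zeta_t+\mu G_t$. For any sequence $e_t\in[-1,1]$,
\[
2\mu(e_t-\zeta_t)G_t\le(e_t-\zeta_t)^2-(e_t-\zeta_{t+1})^2+\mu^2G_t^2.
\]
Replacing $e_t$ by $e_{t+1}$ changes $(e_t-\zeta_{t+1})^2$ by at most $4|e_{t+1}-e_t|$.
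Summing, and using (\ref{eq:close}), we find for either choice of sign in $e=\pm e^{(i)}$ that
\[
\sum_t(e_t-\zeta_t)G_t\le\frac{1+4\,\mathrm{TV}(e)}{2\mu}+\frac\mu2\sum_tG_t^2
=O\Big(2^{-i/2}\Big(1+S_i+S_{i-1}+\sum_tr_t^2\Big)\Big).
\]
These bounds sum over $i$ to $O(1+A)$, because $2^{-i/2}=O((i+1)^{-2})$.

Write $\zeta^{(i)}_{tj}$ for the sequence just constructed and let
$T_{tj}=\sum_i\zeta^{(i)}_{tj}d^{(i)}_{tj}$. It does not depend on $\vu$ or $F$, and
$|T_{tj}|\le12$ by (\ref{eq:close}). For each $j$, choose the sign to be that of $u_j$ and
multiply the bound by $\tau|u_j|$. Summing over $i$ and $j$ and applying (\ref{eq:para})
finishes the proof.
\end{proof}

The third lemma combines the first two into a forecaster that risks almost nothing.

\begin{lemma}
\label{lem:stretch}
Let $f\in C^2[-1,1]$ and $\eta>0$. There is a constant $C_4$ and, for each $\gamma\in(0,1]$,
a forecaster for the stretch that is polynomial in $k$ and $n$ and satisfies
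\begin{enumerate}
\item[(1)] $\sum_ty_t\ell_t\ge-\gamma$; and
\item[(2)] $\sum_t\big(\chi_tf(\vu\cdot\vv_t)+\eta b_t-y_t\big)\ell_t
\le\frac12c_1\eta A+C_4\log(k/\gamma)$ for all $\vu=\vw_F-\vw_S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau=c_1\eta/(4C_3)$. Approximate $f''$ within $\tau$ by a polynomial and integrate twice
from $0$. This gives a polynomial $P$, of constant degree $D_0$, such that $F=f-P$ satisfies
the conditions of Lemma~\ref{lem:track}. By that lemma and (\ref{eq:close}), replacing
$f(\vu\cdot\vv_t)$ in (2) by $P(\vu\cdot\vv_t^{(I)})+\tau\sum_j|u_j|T_{tj}$ lowers the left
side by at most $\frac14c_1\eta A+O(1)$.

Take as \emph{features} the products of $\chi_t$ with the monomials of degree at most $D_0$
in $\vv_t^{(I)}$, the numbers $\chi_tT_{tj}/12$, the number $b_t$, and the negatives of all
these. Call them $x_{t1},\dots,x_{tK}\in[-1,1]$; here $K=k^{O(1)}$. After the replacement we
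must compete with $\sum_e\theta_ex_{te}$, for coefficients $\theta_e\ge0$ that do not depend
on $t$. Since $\|\vu\|_1\le2$, their sum is at most a constant $W\ge1$.

We use an unnormalized form of the Prod algorithm \cite{CMS}. Choose a constant
$0<\beta\le\kappa/2$ with $W\beta\kappa^{-2}\le\frac14c_1\eta$. Start each $Z_{te}$ at
$\gamma/K$, and let
\[
y_t=\beta\sum_eZ_{te}x_{te},\qquad Z_{t+1,e}=Z_{te}(1+\beta x_{te}\ell_t).
\]
If $Z_e>0$ are the final values, then $\sum_ty_t\ell_t=\sum_eZ_e-\gamma$, which proves (1).
Recall that $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and that $a\log(Z/a)\le Z$ for $a,Z>0$.
Taking $a=\theta_e/\beta$,
\[
\theta_e\sum_tx_{te}\ell_t
\le\theta_e\beta\sum_t\ell_t^2+\frac{\theta_e}\beta\log\frac{KZ_e}\gamma
\le\theta_e\beta\kappa^{-2}A+Z_e+\frac{\theta_e}\beta\log\frac{KW}{\beta\gamma}.
\]
Summing over $e$ gives
$\sum_t(\sum_e\theta_ex_{te}-y_t)\ell_t\le\frac14c_1\eta A+O(\log(k/\gamma))$, and (2) follows.
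\end{proof}

For both theorems, choose $\eta>0$ so small that $2C_2\eta\le\varepsilon$ and that $J$
contains every point within $2\eta$ of the range of $f$. This is possible because $g$ is
interior. Fix $\vu$ and write $f_t=f(\vu\cdot\vv_t)$. For any $a_t\in J$, concavity and
Lemma~\ref{lem:clip} give
\begin{equation}
\label{eq:master}
\log(1+f_tr_t)-\log(1+q_tr_t)\le(a_t-y_t)\ell_t-\frac{(a_t-f_t)\,r_t}{1+a_tr_t}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Run Lemma~\ref{lem:stretch} on the stretch $[-k,n]$, with $\gamma=1$ and with $\chi_t=1$ for
$t\ge0$. Sum (\ref{eq:master}) with $a_t=f_t+\eta b_t$. By Lemmas~\ref{lem:harvest} and
\ref{lem:stretch}, the regret is at most
\[
\tfrac12c_1\eta A+C_4\log k-\eta\big(c_1A-C_2(1+\nu)\big)\le O(\log k)+\varepsilon\nu.
\]
Each jump of $\bar X$ ends an $R$-move that began at the previous jump or at time $0$, so
$\nu\le M_n(R)$.
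\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ma}]
For $0\le\iota<n/k$, let stretch $\iota$ be $[(\iota-1)k,\min((\iota+1)k,n)]$. Its quantities
carry the subscript $\iota$. Each day $0\le t<n$ belongs to at most two stretches and is an
inner day of exactly one. Let $Q=C_5\log n$, for a large constant $C_5$. Call day $t$
\emph{calm} if the stretch of which it is an inner day has accumulated activity at most $Q$
up to time $t$. This is known before the day begins. Call a stretch \emph{busy} if
$A_\iota>Q$. All inner days of a stretch that is not busy are calm.

The algorithm trades on the sum $y_t$ of the following forecasters. On each stretch it runs
Lemma~\ref{lem:stretch} with $\gamma=1/n$, switched on for the inner days that are not calm. It
also runs one copy of Lemma~\ref{lem:kernel} over the whole horizon, with $D=m$, announcing
$\Phi_t=\phi(\vv_t^{(I)})$ on calm days. Write $y^0_t$ for the output of this copy.

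On a calm day, the sums $S_i$ accumulated so far are at most $(I+1)^2Q$. So $\vd_t^{(i)}$
changes value at no more than $2\cdot4^i(I+1)^2Q$ indices. By (\ref{eq:close}) and
Lemma~\ref{lem:haar},
\[
|\Phi_t|\le\sum_{i=0}^I|\phi(\vd^{(i)}_t)|\le6(I+1)\sqrt{1+2(I+1)^2QL},
\]
and we may take $\Lambda=\Theta(\log^3n)$. Then $\Lambda^{4m}=n^{1/5+o(1)}$. Let $P_m$ be the
best approximation to $f$ of degree $m$. It is bounded by a constant on $[-1,1]$. Its
Chebyshev coefficients are therefore bounded, and the absolute values of its monomial
coefficients sum to $O(3^m)=n^{o(1)}$. Thus
$P_m(\vu\cdot\vv_t^{(I)})=P_m(\psi(\vu)\cdot\Phi_t)$ has type $(m,\Lambda,n^{o(1)})$. With
(\ref{eq:close}), Lemma~\ref{lem:kernel} yields
\begin{equation}
\label{eq:calm}
\sum_{t\ \mathrm{calm}}(f_t-y^0_t)\ell_t\le O\big(n^{3/4}+nE_m(g)\big).
\end{equation}

Now sum (\ref{eq:master}) with $a_t=f_t+\eta\sum_{\iota\ \mathrm{busy}}b_{\iota t}$, where
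quantities of a stretch are $0$ outside it. We have $a_t\in J$, and
\[
a_t=f_t\,\mathbf 1[t\text{ is calm}]
+\sum_{\iota\ \mathrm{busy}}(\chi_{\iota t}f_t+\eta b_{\iota t}).
\]
The sequence $a_t$ depends on the future, but it is used only in the analysis, and
Lemma~\ref{lem:harvest} holds for every sequence. The right side of the sum splits into three
parts. The first is (\ref{eq:calm}). The stretches that are not busy contribute at most $1/n$
each, by Lemma~\ref{lem:stretch}(1). By Lemmas~\ref{lem:harvest} and \ref{lem:stretch}(2), a busy
stretch contributes at most
\[
\tfrac12c_1\eta A_\iota+C_4\log(kn)-\eta\big(c_1A_\iota-C_2(1+\nu_\iota)\big)\le\eta C_2\nu_\iota,
\]
provided $C_5$ is large enough, because $A_\iota>C_5\log n$ and $k\le n$.

Finally, each jump of $\bar X$ ends a move by a factor greater than $R^2$ that lasted at most
$2k$ days. Such a move contains an $R$-shock. The moves in one stretch do not overlap, and
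neither do stretches whose indices have equal parity. Hence
$\sum_\iota\nu_\iota\le2\Gamma_n(R)$, and the busy stretches contribute at most
$\varepsilon\Gamma_n(R)$ in total.
\end{proof}

\section{Limits of Fast Computation}
\label{sec:limits}

An LPN \emph{sample} in dimension $N$ is a pair $(\vx,Y)$, with $\vx$ uniform on $\{0,1\}^N$
and $Y=\pm1$. In the \emph{null} case $Y$ is uniform and independent of $\vx$. In the
\emph{planted} case there is a secret $\vxi\in\{0,1\}^N$, and $Y=(-1)^{\vxi\cdot\vx}$ with
probability $3/4$, independently of $\vx$.

\paragraph{LPN Assumption.}
For no $\theta<1$ is there a randomized algorithm that uses independent samples, runs in time
$2^{O(N^\theta)}$, and for all large $N$ accepts with probability at least $0.6$ for every
secret and at most $0.1$ in the null case.

\medskip
The algorithm of Blum, Kalai and Wasserman \cite{BKW} takes time $2^{O(N/\log N)}$, which is
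consistent with this assumption.

\begin{theorem}
\label{thm:hard}
Under the LPN assumption, for every $R>1$, none of the following has a fast universalization,
even on $R$-shock-free markets:
\begin{enumerate}
\item[(1)] $\SR[k]$ with a suitable $h\in\G^s$, for any given $s>2$;
\item[(2)] $\MA[k]$ with a suitable interior $g\in\G^s$, for any given $s>1$;
\item[(3)] $\IA[k]$ with two stocks, and $\MA[k]$ on outside indicators when $g(z)$ is the
normal or logistic distribution function of a fixed positive multiple of $z$;
\item[(4)] $\MA[k]$ with the sharpening ramp $g_{(t)}$.
\end{enumerate}
\end{theorem}

Reductions from parities to neurons appear in \cite{KK,GKKT}, and periodic neurons are tied to
cryptographic problems in \cite{SZB}. The new difficulty in (1) and (2) is that a sample must
be written into the price history without offering the learner a profit.

\subsection{Turning Samples into Markets}

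An \emph{episode} is a piece of market history of a fixed length $H$, produced from one sample
and independent coins. Its prices are stated relative to its initial price.

\begin{lemma}
\label{lem:test}
Let $\theta<1$, and let $N$ range over an infinite increasing sequence with bounded ratios.
Suppose that episodes can be produced in time $2^{O(N^\theta)}$, for a memory $k$ and a known
$\mu>0$ with $k,H,1/\mu\le2^{O(N^\theta)}$. Suppose that a concatenation of episodes from
independent samples is $R$-shock-free and has the following properties.
\begin{enumerate}
\item[(a)] In the null case, every online algorithm multiplies its wealth in each episode by a
factor whose conditional expectation is at most $e^{\mu/4}$.
\item[(b)] In the planted case, some parameter of the strategy $S$ has independent log-returns
with mean at least $\mu$ in all episodes after the first $2^{O(N^\theta)}$.
\end{enumerate}
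Then a fast universalization of $S$ on $R$-shock-free markets contradicts the LPN assumption.
\end{lemma}
\begin{proof}
Appending random bits to $\vx$ raises any dimension to the next one in the sequence. Run the
universalization $U$ on $T=2^{\lceil C'N^\theta\rceil}$ episodes, for a large constant $C'$, and
accept if $\log\Ret_{HT}(U)\ge\mu T/2$. In the null case, Markov's inequality bounds the
probability of acceptance by $e^{-\mu T/4}=o(1)$. In the planted case, the log-return of an
episode is $O(H)$ in absolute value. By Chebyshev's inequality, the parameter in (b) has total
log-return at least $3\mu T/4$ with probability $1-o(1)$. The regret bound
$Ck^C(HT)^{1-\delta}$ is less than $\mu T/4$, so we accept with probability at least $2/3-o(1)$.
\end{proof}

\subsection{The Two Thresholds}

Let $e=2$ for part (1) and $e=1$ for part (2), and fix $s>e$. Let $b$ be a large integer and
$\theta=1-1/b$. For $a\ge1$ put
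\[
\lambda_a=16^{-a},\qquad N_a=16^{ab},\qquad\epsilon_a=2^{-N_a^\theta}.
\]

\begin{lemma}
\label{lem:function}
If $b$ is large enough, there is an $f\in\G^s$ with $|f|<1$ and $f(0)=0$ such that, for all $a$,
\[
|f(z)|\le2\epsilon_a\ \text{ if }z\le4\lambda_a,\qquad
\big|f(z)-\epsilon_a\cos(\pi N_a^ez/\lambda_a)\big|\le\epsilon_a/8\ \text{ if }\lambda_a\le z\le4\lambda_a.
\]
\end{lemma}
\begin{proof}
Let $s'=(1+s)/2>1$. There is a function $\zeta:\R\to[0,1]$ in $\G^{s'}$ that is $0$ on
$(-\infty,1/2]$ and $1$ on $[1,\infty)$ \cite[Section 1.3]{Hormander}. Let
\[
f(z)=\sum_{a\ge1}\epsilon_a\,\zeta(z/\lambda_a)\cos(\pi N_a^ez/\lambda_a).
\]
For $z\le4\lambda_a$ the terms before the $a$-th vanish, and the later ones total at most
$\epsilon_a/8$. This gives the stated bounds.

Write $V=N_a^\theta$. For large $b$ we have $1/\lambda_a\le V^{s-s'}$ and
$N_a^e/\lambda_a\le V^s$. The $j$-th derivative of the $a$-th term is therefore at most
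\[
2^{-V}\sum_{i=0}^j\binom jiC^{i+1}(i!)^{s'}\,V^{(s-s')i}\,\pi^{j-i}\,V^{s(j-i)}.
\]
With $C_0=2s/\log2$, the exponential series gives $V^l\le l!\,C_0^l\,2^{V/(2s)}$ for all $l$.
Apply this with $l=i$ and with $l=j-i$. The bound becomes $C_1^{j+1}(j!)^s\,2^{-Vs'/(2s)}$ for a
constant $C_1$, and this is summable over $a$.
\end{proof}

We use this $f$ to define the position; since $|f|<1$, the allocation is interior. Drop the
subscript $a$, which is taken to be large. Fix a rational $\sigma>0$ with
$\sigma\le\min(\rho,1/10)$ and $1+10\sigma\le R$.

In both constructions an episode opens with $k$ days at the constant price $1$. It then tries to
write $\vx$ into the price path. If the attempt is \emph{abandoned}, the price is frozen until the
episode ends. Otherwise the episode ends with a \emph{payoff day} whose return is $\sigma Y$. All
prices of an episode lie within a factor $1+10\sigma$ of each other, so the opening days make the
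market $R$-shock-free. They also make the log-returns of a fixed parameter independent across
episodes.

We will arrange that on the payoff day the argument $z$ of $f$ satisfies
\begin{equation}
\label{eq:phase}
\lambda\le z\le4\lambda,\qquad N^ez/\lambda\equiv\vxi\cdot\vx\pmod2.
\end{equation}
By Lemma~\ref{lem:function}, the expected log-return on that day, given $\vx$ and the coins, is then
at least
\begin{equation}
\label{eq:payoff}
\sigma\epsilon\,(\tfrac12-\tfrac18)-4\sigma^2\epsilon^2\ge\sigma\epsilon/4.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(1)]
Let $h(x,x')$ be the allocation with position $f(-x)$, and let $k=N+1$. Put $x_k=0$ and define
$P_0<P_1<\dots<P_k=1$ by
\[
P_j-P_0=\lambda\Big(1+\frac{2j+x_j}N\Big)\qquad(1\le j\le k).
\]
Note that $1-P_0\le4\lambda$. The price tries to descend through $P_{k-1},\dots,P_0$, one step per
day. When the planned return is $-d$, we instead use the return $+\sigma$ with probability
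$d/(d+\sigma)$, and abandon the attempt. Each of these returns has conditional mean zero, even given
$\vx$. The descent is completed with probability $1-O(\lambda)\ge1/2$, and the next day is the payoff
day. In the null case the price is a martingale, which gives (a) of Lemma~\ref{lem:test}.

For (b), take $w_j=\xi_j/N$ for $j\le N$ and put the remaining weight on $w_k$. On the payoff day the
window maximum is $1$, $v_{t0}=P_0$ and $\overline v_{tj}=P_j$. So
$z=\vw\cdot\overline\vv_t-v_{t0}$ lies in $[\lambda,4\lambda]$, and
\[
N^2z/\lambda=N^2+\sum_{j\le N}\xi_j(2j+x_j)+2k(N-\|\vxi\|_1).
\]
This is (\ref{eq:phase}). During the descent $z\le4\lambda$, so the position is at most $2\epsilon$ in
absolute value, and the expected log-return of each day is at least $-4\epsilon^2$. By
(\ref{eq:payoff}), an episode has mean log-return at least
$\sigma\epsilon/8-4k\epsilon^2\ge\sigma\epsilon/10$. Apply Lemma~\ref{lem:test} with
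$\mu=\sigma\epsilon/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(2)]
Let $k=2N+4$, and count time from the end of the opening days. The planned prices at times
$0,\dots,N+2$ are
\[
P_0=1,\quad P_1=1-\sigma,\quad P_2=P_1+4\lambda,\quad
P_{j+2}=P_{j+1}+\lambda(2x_j-1)\quad(1\le j\le N).
\]
Each of the first two moves is reversed with probability $1/2$, and then the attempt is abandoned.
It is also abandoned as soon as $|P_{j+2}-P_2|>\sigma/2$. Otherwise the price rests at $P_{N+2}$
until day $k$, which is the payoff day. In the null case the price is a martingale, since $x_j$ is not
revealed before it is used. This gives (a).

Let $M=\lfloor\sigma/(2\lambda)\rfloor$. A simple random walk from $0$ stays in $[-M,M]$ for $N$ steps
with probability at least $\cos^N(\pi/(2M+2))$, because $\cos(\pi x/(2M+2))$ is an eigenfunction of
the walk killed outside this interval. The payoff day is thus reached with probability at least
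$\frac14\exp(-O(N\lambda^2))\ge\epsilon$, since $N\lambda^2=N^{1-2/b}$.

On the payoff day $P_i$ appears at lag $k-i$, and the window maximum is $P_0=1$. Choose $\vu$,
supported on the lags $N+2,\dots,2N+3$, so that on that day
\[
z=\vu\cdot\vv_t=\Big(\frac14+\frac{\|\vxi\|_1}{8N}\Big)(P_2-P_1)
+\frac1{2N}\sum_j\xi_j(P_{j+2}-P_{j+1})=\lambda\Big(1+\frac{\vxi\cdot\vx}N\Big).
\]
The coefficients of these differences total less than $1$, so $\vu$ has the form $\vw_F-\vw_S$. Again
(\ref{eq:phase}) holds. On days $0,\dots,N+1$, all the lags in use read the opening price. Then
$\vu\cdot\vv_t=0$ and the position is $f(0)=0$. By (\ref{eq:payoff}), Lemma~\ref{lem:test} applies
with $\mu=\sigma\epsilon^2/4$.
\end{proof}

\subsection{Outside Indicators and Sharp Rules}

Both remaining parts use the standard conversion of a parity into a sparse parity. Let $d$ be the
least odd integer with $d\ge N^{1/3}$. Split the coordinates into $d$ blocks of size at most
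$\lceil N/d\rceil$. For each sample draw uniform signs $\varsigma_1,\dots,\varsigma_d$, and let
$Y'=Y\prod_i\varsigma_i$. List the \emph{characters} $\pm\varsigma_i\prod_{j\in S}(-1)^{x_j}$, for all
blocks $i$ and all subsets $S$ of block $i$. There are $K=2^{O(N^{2/3})}$ of them.

In the null case $Y'$ is uniform and independent of the list. In the planted case, the blocks of the
secret select $d$ characters $\chi_1,\dots,\chi_d$. These are independent uniform signs, and $Y'$
equals their product with probability $3/4$, independently of them. Their negatives are also listed
and $d$ is odd, so the sign of any correlation with $Y'$ that we compute is at our disposal.

Suppose that a position $q\in J$ satisfies $\E(qY')\ge\varrho$. On a day with return $\sigma'Y'$, where
$\sigma'=\alpha^2\varrho/(2k)$, its expected log-return is at least
\begin{equation}
\label{eq:small}
\sigma'\varrho-\sigma'^2/\alpha^2\ge\sigma'\varrho/2.
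\end{equation}
Below, $\varrho\to0$, so $k$ such days cannot produce a shock.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(3)]
An episode is a single day on which the stock has return $\sigma'Y'$. This gives (a). Let
$c=2^{-\lceil d^{3/2}\rceil}$, and announce the indicator $1/2+c\chi$ for each character $\chi$. Put
weight $1/d$ on each of $\chi_1,\dots,\chi_d$, and let $z=(c/d)\sum_i\chi_i$.

For $\MA[k]$, add an indicator equal to $1/2$ and put all of $\vw_S$ on it. The position is then $F(z)$
with $F=f$. For $\IA[k]$, give the stock indicators that all equal $1$, and attach the announced
indicators to a second stock of constant price. The position in the first stock is then
$F(z)=1/(3/2+z)$.

In each case $F$ is analytic on $[-1/4,1/4]$, so $|F^{(d+1)}|\le2^{O(d\log d)}$ there. Also
$|F^{(d)}(0)|\ge2^{-O(d)}$ for odd $d$. Indeed, this derivative has absolute value $d!(2/3)^{d+1}$ for
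$\IA[k]$. The odd derivatives at $0$ of $\sqrt{2\pi}\,\mathcal N$ and of $\tanh$ are nonzero integers,
which covers the other two cases. It follows that $|F^{(d)}|\ge|F^{(d)}(0)|/2$ on $[-c,c]$ for large $d$.
The mean value theorem for $d$-th differences gives, for some $z'\in[-c,c]$,
\[
\E\big(Y'F(z)\big)=\tfrac12\,\E\big(\chi_1\cdots\chi_d\,F(z)\big)=\tfrac12(c/d)^dF^{(d)}(z').
\]
The absolute value of this is at least $\varrho=c^{2d}=2^{-O(N^{5/6})}$. By (\ref{eq:small}),
Lemma~\ref{lem:test} applies with $\theta=5/6$ and $\mu=\sigma'\varrho/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(4)]
Let $k=K+1$, $\varrho=2^{-d-1}$, $\mu=\sigma'\varrho/4$ and $\lambda=\alpha\mu/(32K)$. An episode opens
with $k$ days at price $1$. The price then moves by $\lambda\chi$ for each character $\chi$ in turn, rests
for a day, and finally has return $\sigma'Y'$. The $K$ small moves change the log-wealth of any trader by
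at most $\mu/8$ in total, which gives (a).

Let $\vu$ average the $d$ price differences that correspond to $\chi_1,\dots,\chi_d$. On the last day,
$\vu\cdot\vv_t$ has the sign of their majority and absolute value at least $\lambda/(2d)$. Once
$t\ge2d/\lambda$, the position on that day is therefore a constant plus $(1+1/\alpha)/2\ge1$ times the
majority. The correlation of majority with parity on $d$ signs has absolute value
$\binom{d-1}{(d-1)/2}2^{1-d}\ge2^{-d}$. Thus we can arrange that $\E(qY')\ge\varrho$. By
(\ref{eq:small}), each such episode has mean log-return at least $2\mu-\mu/8\ge\mu$, and
Lemma~\ref{lem:test} applies with $\theta=2/3$.
\end{proof}

\section{Further Research}
\label{sec:further}

We have not settled the critical orders $s=2$ for $\SR[k]$ and $s=1$ for $\MA[k]$. The second includes the
logistic function, for which Corollary~\ref{cor:ma} misses a polynomial rate by a factor $\log\log n$ in the
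exponent. We also do not know whether the charge for shocks, or the requirement that $g$ be interior, can be
removed from that corollary when $s<1$.

Our bounds are asymptotic. The constants are large, and for $\MA[k]$ the exponent of the running time depends
on $g$, $R$, $\varepsilon$, $\alpha$ and $\rho$. We ignore transaction costs, which would reduce the profit in
Lemma~\ref{lem:harvest} at small scales. Finally, it is natural to ask whether that profit can also pay for
rules that read the price histories of many stocks at once.

\end{document}
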